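# On the inverse problem of parameter dependence for the rational matrix equations of stochastic optimal control

Claude

*Autonomous unpublished manuscript*

Keywords: Generalized Riccati equations, stochastic systems, operator concave functions, realization theory, algebraic functions

## 1 Introduction

Damm and Hinrichsen [DH00] proved that the largest solution $X_+$ of a stochastic algebraic Riccati equation is a monotone and concave function of the weight matrix $M$, and an analytic one as long as it is stabilizing. For the parameter dependence of deterministic equations see [Del84], [RR88]. We study the converse question. Let $M=M_0+tM_1$ move along a line, and call a matrix function $F(t)$ *realizable* if it is a compression of $X_+$ for some Itô system. Which functions are realizable, and for which of them is noise needed? The second question is prompted by the remark in [DH00] that the Hamiltonian and factorization methods of the deterministic theory seem to have no stochastic counterpart.

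A realizable function is algebraic and operator concave, so it extends to the Riemann sphere cut along finitely many real arcs. We call it *regular* if, apart from poles, its only singularities are square roots at the ends of these arcs. We obtain four results.

1. A regular algebraic operator concave function is realizable if its jumps across the arcs are nonsingular, or if it is algebraic over $\mathbb Q(t)$. It is then even the optimal cost of a *deterministic* LQ problem with an optimized initial state (Theorem 20).
2. For generic data with sufficiently many noise terms, $X_+(M_0+tM_1)$ itself is such a deterministic cost. Along the line it can thus be recovered exactly from the Hamiltonian matrix of a noise-free system (Corollary 21).
3. In general there is a further obstruction, and it is arithmetic. We construct regular algebraic operator concave $4\times4$ functions $F_{\theta_1,\theta_2}$, polynomial in the real parameters $\theta_1,\theta_2$, which are realizable if and only if $\theta_1$ and $\theta_2$ are algebraically dependent over $\mathbb Q$ (Corollary 22).
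4. The obstruction is expressed by a condition (D) on the branches of $F$. It is always necessary (Theorem 8). It is also sufficient, provided that all rational functions of $t$ and the branches which are single-valued on the cut sphere are regular (Theorem 19).

We prove no sufficiency statement for non-regular functions, and we give no bound on the dimension of the realizing system.

The closest earlier results known to us are the following. Particular operator concave functions have been described by finite linear matrix inequalities [HNS15], [FSP19], and general ones by infinite linear pencils [Pal20]. Algebraicity of solutions is known for related fixed point equations of free probability [And14]. Toeplitz and symplectic structures of a different kind were found for stochastic Riccati equations in [GL22]. Condition (D) is analogous to the vanishing of the Dehn invariant in Hilbert's third problem (see [Dup01]). Our positivity argument follows the order-unit method of real algebraic geometry (e.g. [Put93]).

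Sec. 2 fixes the setting. Sec. 3 derives the obstruction. In Sec. 4 we construct the realizations and collect the main results.

## 2 Realizable matrix functions

### 2.1 Stochastic and deterministic realizations

All matrices are complex, and $\mathcal H^n$ denotes the Hermitian $n\times n$ matrices. Consider the Itô system
$$dx=(Ax+Bv)\,ds+\sum_{j=1}^N(A_0^jx+B_0^jv)\,dw_j,\qquad x\in\mathbb C^n,\ v\in\mathbb C^m,$$
and weights $M_0,M_1\in\mathcal H^{n+m}$. Put
$$H(X,t)=\begin{bmatrix}A^*X+XA&XB\\B^*X&0\end{bmatrix}+\sum_{j=1}^N[A_0^j\ B_0^j]^*X[A_0^j\ B_0^j]+M_0+tM_1. \tag{1}$$
The Riccati operator is the Schur complement of $H(X,t)$ with respect to its lower right block. A zero of this operator is called a *stabilizing solution* if that block is positive definite and the associated closed loop is mean-square stable. Such a solution $X_+(t)$ is unique and analytic in $t$ [DH00, Theorems 17 and 22].

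**Definition 1** *Let $J\subset\mathbb R$ be an open interval and $F:J\to\mathcal H^p$.*

*(i) $F$ is* realizable *if there are data as above and a matrix $C$ such that $X_+(t)$ exists and $F(t)=C^*X_+(t)C$ for all $t\in J$.*

*(ii) $F$ is* deterministically realizable *if there are data with $N=0$ and stabilizing solution $Y_+(t)$, a matrix $D$, and Hermitian matrices $N_0,N_1$ such that, for all $t\in J$,*
$$\xi^*F(t)\xi=\min_\eta\Big(\begin{bmatrix}\xi\\\eta\end{bmatrix}^*(N_0+tN_1)\begin{bmatrix}\xi\\\eta\end{bmatrix}+\eta^*D^*Y_+(t)D\eta\Big), \tag{2}$$
*the Hessian in $\eta$ being positive definite.*

If $F$ is real, one obtains real data by separating real and imaginary parts.

**Lemma 2** *A deterministically realizable function is realizable with one Wiener process.*

**Proof:** Take the state $(\xi,x)$, the control $(\eta,v)$, the equations $d\xi=-\frac12\xi\,ds$ and $dx=(Ax+Bv)\,ds+D\eta\,dw$, and the sum of the two weights. Then $\operatorname{diag}(F,Y_+)$ solves the Riccati equation. The closed loop is a cascade of two stable systems. □

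### 2.2 Operator concavity

Let $\kappa>0$ not be an eigenvalue of $A$. The first term in (1) equals $\Gamma_0^*X\Gamma_0-\Gamma^*X\Gamma$, where $\Gamma_0=[\kappa+A,\ B]/\sqrt{2\kappa}$ and $\Gamma=[\kappa-A,\ -B]/\sqrt{2\kappa}$. After a change of basis in $\mathbb C^{n+m}$ we have $\Gamma=[I\ 0]$ and
$$H(X,t)=\sum_{j=0}^N\Gamma_j^*X\Gamma_j-\operatorname{diag}(X,0)+M_0+tM_1. \tag{3}$$
The kernel of $H(X_+(t),t)\ge0$ is the graph of the optimal feedback. Since the closed-loop drift is Hurwitz, $\Gamma$ is injective on it. So the kernel is the range of a matrix $U$ with upper block $I$, which is rational in $t$ and $X_+$. Let $a_j=\Gamma_jU$. The Lyapunov criterion [DH00, Theorem 2] gives $Y>0$ with $\sum a_j^*Ya_j<Y$. Hence
$$Y\mapsto\sum_j a_j^*Ya_j\quad\text{has spectral radius less than }1. \tag{4}$$

We call $F$ *operator concave* if all scalar functions $\xi^*F\xi$ are operator concave.

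**Proposition 3** *A realizable function is algebraic and operator concave.*

**Proof:** $X_+$ is analytic and has a semialgebraic graph, so it is algebraic. Let $T=\sum t_lP_l$ be the spectral decomposition of a Hermitian matrix with $t_l\in J$. Replace $\Gamma_j$ by $\Gamma_j\otimes I$ in (3), and the weight by $M_0\otimes I+M_1\otimes T$. Then $X_+(T)=\sum X_+(t_l)\otimes P_l$ satisfies $H\ge0$.

If $X$ is any solution of this inequality, compression by $\sum U(t_l)\otimes P_l$ shows that $Y=X_+(T)-X$ satisfies $Y\ge\sum a_j(T)^*Ya_j(T)$. The Lyapunov matrices for the $t_l$ combine to show that (4) holds for the $a_j(T)$. Hence $Y\ge0$. So $X_+(T)$ is the largest solution of an inequality which is affine in $(X,T)$, and it is therefore concave in $T$. □

### 2.3 Cuts and regularity

Let $F$ be algebraic and operator concave, and assume $0\in J$ after a translation. The theorem of Kraus, Bendat and Sherman [BS55] and polarization give
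$$F(t)=F(0)+tF'(0)+t\,G(1/t),\qquad G(z)=\int\frac{d\nu(s)}{s-z}. \tag{5}$$
Here $\nu$ is a finite nonnegative matrix measure on $\{s:1-st>0\text{ for all }t\in J\}$.

Let $F^\pm$ be the boundary values on the real line from above and below. Then $F^-=(F^+)^*$, and $(F^+-F^-)/i$ is semidefinite. The closure $E$ of $\{F^+\ne F^-\}$ in $\mathbb R\cup\{\infty\}$ consists of finitely many disjoint arcs $E_i$, the *cuts*. The function $F$ is meromorphic on the complement $\Omega$ of $E$ in the sphere.

**Definition 4** *An algebraic function which is meromorphic on $\Omega$ is* regular *if it continues meromorphically from either side across all interior points of the cuts, and is meromorphic in the square root of a local coordinate at their endpoints. We say that $F$ has* nonsingular jumps *if $\det(F^+-F^-)$ does not vanish identically on any cut.*

Consider $X_+$ itself. Let $U'$ and $a_j'$ be the continuations of $U^*$ and $a_j^*$ from $J$, so that $HU=0$ and $U'H=0$. At a generic real point put $\Delta=X_+^+-X_+^-$. Multiplying the difference of the two values of $H$ by $U'^-=(U^+)^*$ on the left and by $U^+$ on the right gives $\Delta=\sum(a_j^+)^*\Delta a_j^+$.

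If $\Delta x=0$, semidefiniteness yields $\Delta a_j^+x=0$. Then $U^+x$ lies in the kernel of both values of $H$. Thus
$$\Delta x=0\quad\Longrightarrow\quad U^+x=U^-x\ \text{ and }\ \Delta a_j^\pm x=0\ \text{ for all }j. \tag{6}$$

**Proposition 5** *Let $N\ge n(n+m)$. For all data outside a proper real algebraic subset, $X_+$ is regular with nonsingular jumps on every interval on which it exists.*

**Proof:** Generically $\Gamma_1,\dots,\Gamma_N$ span all $n\times(n+m)$ matrices. Then (6) shows that $\Delta$ is zero or nonsingular.

Let $H_0$ be the part of (1) which is linear in $X$. The completely positive maps have interior points, so the triples $(H_0,M_0,M_1)$ that occur are Zariski dense. The projective variety of matrices of order $n+m$ and rank at most $m$ has codimension $n^2$, and its singular locus has codimension $(n+1)^2$. By Bertini's theorem it generically meets the span of $\operatorname{im}H_0$, $M_0$, $M_1$ in a smooth curve.

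On this curve $t$ is given by a generic pencil of hyperplanes, hence by a Lefschetz pencil [Lam81]. This means that each fibre contains at most one ramification point, and that this point is simple. The map $t\mapsto H(X_+(t),t)$ is a local inverse of $t$.

At a real point, therefore, $X_+$ either continues meromorphically or runs into the unique ramification point of the fibre. That point is fixed by $H\mapsto H^*$. So the singularity is a square root with Hermitian values on one side, that is, an endpoint of a cut. □

## 3 An arithmetic obstruction

### 3.1 Condition (D)

Let $k=\mathbb C(t)$, with algebraic closure $\bar k$. Let $K$ be a finite extension of $k$ which contains the entries of $F$ and consists of functions meromorphic on $\mathbb C\setminus(\mathbb R\setminus J)$. A *vertex* is a $k$-embedding $v:K\to\bar k$. The matrices $F_v=v(F)$ are the branches of $F$.

For all but finitely many real $s$, each $f\in K$ has meromorphic germs $f^+$ and $f^-$ at $s$. Two vertices $v,v'$ are *adjacent through $s$* if $v(f)=\sigma(f^+)$ and $v'(f)=\sigma(f^-)$ for all $f$, where $\sigma$ is a $k$-embedding into $\bar k$ of the field generated by these germs. For adjacent $v,v'$, a row $n$ with $n(F_v-F_{v'})=0$ and a column $n'$ with $(F_v-F_{v'})n'=0$ are called *null vectors*.

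In the ring $\mathcal O=\bar k\otimes_{\mathbb Q}\bar k$ write
$$x_{(1)}=x\otimes1,\qquad x_{(2)}=1\otimes x,\qquad \delta x=x_{(1)}-x_{(2)},$$
entrywise for matrices. The elements $\delta x$ generate the kernel $\mathfrak m$ of the multiplication map $\mathcal O\to\bar k$. Let $\mathcal K(F,K)$ be the $\mathcal O$-module of all families $(Z_v)$ in $\mathcal O^{p\times p}$ such that
$$n_{(1)}(Z_v-Z_{v'})\,n'_{(2)}=0 \tag{7}$$
for all adjacent $v,v'$ and all their null vectors. It contains $\delta F=(\delta F_v)$.

Let $K_F$ be the field of those meromorphic functions on $\Omega$ which are rational in $t$ and the entries of the branches of $F$.

**Definition 6** *$F$ satisfies* (D) over $K$ *if $\delta F\in\mathfrak m\,\mathcal K(F,K)$. It satisfies* (D) *if this holds for $K=K_F$.*

Since families can be pulled back, the condition is preserved when $K$ is enlarged.

**Lemma 7** *If all spaces of null vectors are defined over a subfield $k_0\subset\bar k$ of transcendence degree at most one over $\mathbb Q$, then* (D) *holds over $K$.*

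**Proof:** Write $\mathcal K=\mathcal K(F,K)$. Consider the families $(P_v)$ over $\bar k$ for which $P_v-P_{v'}$ is annihilated by the null vectors on both sides. They include $(F_v)$ and are spanned by families over $k_0$. Since $\delta(cP)=c_{(1)}\delta P+\delta c\,P_{(2)}$ and $P_{(2)}\in\mathcal K$, it suffices to treat $P$ over $k_0$.

We may assume that $k_0$ is algebraic over $\mathbb Q(\theta)$, with $\theta$ transcendental. Applying $\delta$ to the minimal equations of the entries gives $g\,\delta P=\delta\theta\,Z$ for some family $Z$ and some $g\notin\mathfrak m$. The element $\delta\theta$ is not a zero divisor, because $\mathcal O$ is free over the domain $\mathbb Q(\theta)\otimes\mathbb Q(\theta)$. Hence $Z\in\mathcal K$. As $\mathcal K/\mathfrak m\mathcal K$ is a vector space over $\mathcal O/\mathfrak m$, we get $\delta P\in\mathfrak m\mathcal K$. □

**Theorem 8** *Every realizable function satisfies* (D).

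**Proof:** Write $X=X_+$, and let $K$ be generated by $K_F$ and the entries of $X$. The implications (6) are rank identities, so they hold for all adjacent vertices. Consequently $U$, $a_j$ and $Xa_j$ do not jump on the right null vectors of $X$, and $a_j$ maps these vectors to null vectors. The adjoint statements hold for $U'$, $a_j'$ and $a_j'X$. In particular
$$\Phi(Z)=\sum_j (a_j')_{(1)}Z\,(a_j)_{(2)}$$
preserves $\mathcal K(X,K)$. Expanding the identity $U'_{(1)}\,\delta H\,U_{(2)}=0$ by means of (3), we find
$$(1-\Phi)\delta X=U'_{(1)}\,\delta(M_0+tM_1)\,U_{(2)}+\sum_j\Big((a_j'X)_{(1)}\,\delta\Gamma_j\,U_{(2)}+U'_{(1)}\,\delta(\Gamma_j^*)\,(Xa_j)_{(2)}\Big).$$
The right side lies in $\mathfrak m\mathcal K(X,K)$. By (4), the determinant of $1-\Phi$ on the free module of all families is not in $\mathfrak m$. The adjugate is a polynomial in $\Phi$. Hence $\delta X\in\mathfrak m\mathcal K(X,K)$.

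By semidefiniteness of the jumps, $C$ and $C^*$ carry null vectors of $F$ to null vectors of $X$. The identity
$$\delta F=(C^*)_{(1)}\,\delta X\,C_{(2)}+(C^*X)_{(1)}\,\delta C+\delta(C^*)\,(XC)_{(2)}$$
now gives (D) over $K$.

It remains to pass to $K_F$. The automorphisms of $\bar k/k$ which fix all $F_v$ permute the vertices, preserving adjacency and the spaces of null vectors. Average all families over these permutations. They then depend only on the restriction of $v$ to the field $K_1$ of those elements of $K$ which are rational in $t$ and the branches of $F$.

By (7), the families agree at vertices adjacent through a point $s\notin E$. The $\bar k$-valued functions with this property form a Galois-stable subalgebra of $K_1\otimes_k\bar k$. It is spanned by the elements of $K_1$ without jumps outside $E$, that is, by $K_F$. So the families depend only on the restriction of $v$ to $K_F$. □

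### 3.2 An example

**Example 9** Let $p_i=i$ and $q_j=4(j-1)$ for $1\le i,j\le4$. For a small fixed $\varepsilon>0$ consider the equation
$$\varepsilon\sum_i\frac1{y-p_i}\ \sum_j\frac1{z-y-q_j}=1,$$
which has degree eight in $y$. Outside the discs $|z-p_i-q_j|<1/3$, Rouché's theorem gives holomorphic roots $y_i\approx p_i$ and $y_j'\approx z-q_j$.

Inside such a disc only $y_i$ and $y_j'$ interact. The function $(y_i-y_j')^2$ is holomorphic there, real on the real axis, close to $(z-p_i-q_j)^2$, and approximately $-4\varepsilon$ at the centre. It thus has two simple real zeros, which bound an interval $E_{ij}$. Let $d_{ij}$ be the monic quadratic with these zeros, and choose $\sqrt{d_{ij}}\sim z$ at infinity.

All eight roots are single-valued and regular off the sixteen intervals. Continuation across $E_{ij}$ exchanges $y_i$ and $y_j'$, and in the interior of $E_{ij}$ we have $|\operatorname{Im}y_i|<\sqrt{|d_{ij}|}$.

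For real $\theta_1,\theta_2$ let $(\alpha_i)=(0,1,2,\theta_1)$, $(\beta_j)=(0,1,2,\theta_2)$ and
$$P_i=\begin{bmatrix}\alpha_i&1\\\alpha_i^2&2\alpha_i\end{bmatrix},\quad P_j'=\begin{bmatrix}\beta_j&-1\\\beta_j^2&-2\beta_j\end{bmatrix},\quad u_{ij}=\begin{bmatrix}1\\\alpha_i+\beta_j\end{bmatrix},\quad w_{ij}=\begin{bmatrix}\alpha_i-\beta_j\\2\end{bmatrix}.$$
Then $P_i-P_j'=u_{ij}w_{ij}^T$. The graphs of these eight matrices form Gallucci's classical configuration of lines on a quadric. Put $W=\sum y_iP_i+\sum y_j'P_j'$, and let $G$ be the matrix
$$\begin{bmatrix}\sum\sqrt{d_{ij}}\,u_{ij}u_{ij}^T&W\\W^T&\sum\sqrt{d_{ij}}\,w_{ij}w_{ij}^T\end{bmatrix}$$
minus its polynomial part at infinity.

On the upper bank of $E_{ij}$, the imaginary part of $G$ is nonnegative with range $\mathbb Cu_{ij}\oplus\mathbb Cw_{ij}$. So $G$ has the form (5). Therefore $F_{\theta_1,\theta_2}(t)=tG(1/t)$ is regular, algebraic and operator concave on $(-\infty,1/17)$.

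**Proposition 10** *If $\theta_1,\theta_2$ are algebraically independent over $\mathbb Q$, then $F_{\theta_1,\theta_2}$ violates* (D).

**Proof:** Let $K\supset K_F$ be the Galois extension of $k$ generated by the eight roots and the $\sqrt{d_{ij}}$. Continuation across $E_{ij}$ is an automorphism $s_{ij}$ of $K$, and $v$ is adjacent to $v\circ s_{ij}$. The $s_{ij}$ generate all permutations of the roots.

Fix a root $\eta\in\bar k$. For $Z\in\mathcal K(F,K)$ let $Z_i$ be the average of the upper right block of $Z_v$ over all $v$ with $v(y_i)=\eta$. Define $Z_j'$ in the same way from $y_j'$. By (7),
$$(n_{ij})_{(1)}(Z_i-Z_j')(n_{ij}')_{(2)}=0,\qquad n_{ij}=[-\alpha_i-\beta_j,\ 1],\quad n_{ij}'=[2,\ \beta_j-\alpha_i]^T. \tag{8}$$
For $Z=\delta F$ we get $Z_i-Z_j'=\delta(c\,u_{ij}w_{ij}^T)$. Here $c=t(\eta-\eta')$, where $\eta'$ is the mean of the other seven roots. Since $\eta\notin k$, we have $c\ne0$.

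Let $\gamma_{ij}=\prod_{l\ne i}(\alpha_i-\alpha_l)^{-1}\prod_{l\ne j}(\beta_j-\beta_l)^{-1}$. Third divided differences annihilate quadratic polynomials. Hence
$$\sum_{i,j}\gamma_{ij}\,n_{ij}(Y_i-Y_j')\,n_{ij}'=0\quad\text{for all }Y_i,Y_j'\in\bar k^{2\times2}. \tag{9}$$
Choose derivations $\partial_1,\partial_2$ of $\bar k$ with $\partial_1\theta_1=\partial_2\theta_2=1$ and $\partial_1\theta_2=\partial_2\theta_1=0$. Denote reduction modulo $\mathfrak m$ by $[\,\cdot\,]$, and set
$$\lambda(Z)=\sum_{i,j}\gamma_{ij}\,n_{ij}\,[(1\otimes\partial_2)(Z_i-Z_j')]\,\partial_1n_{ij}'.$$
Applying $1\otimes\partial_1$ to (8) and using (9) shows that $\sum\gamma_{ij}n_{ij}[Z_i-Z_j']\,\partial_1n_{ij}'=0$. For $x\in\bar k$, the value $\lambda(\delta x\,Z)$ is $-\partial_2x$ times this sum. So the additive map $\lambda$ vanishes on $\mathfrak m\mathcal K(F,K)$. But
$$\lambda(\delta F)=-c\sum_{i,j}\gamma_{ij}(n_{ij}\partial_2u_{ij})(w_{ij}^T\partial_1n_{ij}')=2c\,\gamma_{44}\ne0.\qquad\square$$

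## 4 The realization problem

Until the end of Sec. 4.4 we assume that $F$ is algebraic and operator concave, and that it satisfies (D) over a field $K$ of regular functions. We use the coordinate $z=1/t$ and the function $G$ from (5). The cuts $E_i$ are then compact real intervals.

### 4.1 A graph and its walls

Let $\mathbb A$ be the field of all regular algebraic functions on $\Omega$. Let $\mathbb B_i$ be the field of algebraic functions which are meromorphic near $E_i$. Both carry the involution $f^\sharp(z)=\overline{f(\bar z)}$. Let $d_i$ be the monic quadratic vanishing at the ends of $E_i$, with $\sqrt{d_i}\sim z$. Regularity means that $\mathbb A\subset\mathbb B_i(\sqrt{d_i})$. The coefficient $G_i$ of $\sqrt{d_i}$ in $G$ is nonnegative on $E_i$.

From now on *vertices* are $k$-embeddings $\mathbb A\to\bar k$, and *edges* are $k$-embeddings $\mathbb B_i\to\bar k$. The two extensions of an edge to $\mathbb B_i(\sqrt{d_i})$ define its two ends. We fix inclusions $e_i:\mathbb B_i\subset\bar k$ and call them the *principal edges*.

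The algebra $\mathbb A\otimes_k\bar k$ consists of the locally constant $\bar k$-valued functions on the profinite set of vertices. All functions on the graph will be locally constant. We repeatedly use Galois descent: a subspace which is stable under $\operatorname{Gal}(\bar k/L)$ is spanned by its elements defined over $L$.

For an edge $e$ with ends $v,v'$, let $R_e$ and $R_e'$ be the column space and the row space of $G_v-G_{v'}$. A *column section* is a function $\phi$ with values in the space $V=\bar k^p$ of columns such that $\phi(v)-\phi(v')\in R_e$ for all edges. It is *admissible* at $e$ if $\phi(v)\in R_e$. Row sections, with values in the space $V'$ of rows, are defined in the same way.

Every extension $\rho$ of $\sharp$ from $k$ to $\bar k$ acts on the graph by $v\mapsto\rho v\sharp$ and $e\mapsto\rho e\sharp$. The map $\phi\mapsto((\sharp\otimes\rho)\phi)^T$ exchanges column and row sections, and we call it a *reflection*. If $\rho$ extends $\sharp$ on $\mathbb B_i$, it fixes $e_i$. For $\phi$ defined over $\mathbb B_i$ we then write the reflected section as $\phi^*$.

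A *level* is the finite quotient $\mathcal G$ of the graph by $\operatorname{Gal}(\bar k/\hat L)$. Here $\hat L$ is a finite Galois extension of $k$, stable under the maps $\rho$, which contains the images of $K$ and of all $\sqrt{d_i}$. A level has no loops, and the spaces $R_e,R_e'$ descend to it.

**Lemma 11** *Every level $\mathcal G$ is connected. If $Y\to\mathcal G$ is a finite covering, the quotient map onto $\mathcal G$ lifts to $Y$, and there is exactly one lift with a prescribed value at a given vertex.*

**Proof:** The functions which are constant along edges are spanned by elements of $\mathbb A$ without jumps. These are rational. This proves connectedness, and with it uniqueness.

Let $S$ be the Riemann surface of $\hat L$. The vertices of $\mathcal G$ are the primitive idempotents of $\mathbb A\otimes\hat L$, and they partition the preimage of $\Omega$ in $S$. In the same way the edges partition a neighbourhood of the preimage of $E$. The region of an edge meets only the regions of its two ends.

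Take one copy of the appropriate region for each vertex and each edge of $Y$, and glue the copies according to incidence. The result is a finite unramified covering of $S$. Embed the function field of one of its components in $\bar k$ over $\hat L$. The indicator functions of the copies become idempotents of $\mathbb A\otimes\bar k$ and $\mathbb B_i\otimes\bar k$, and these define a lift. Applying this to a regular covering which dominates a given component of $Y$, and composing with deck transformations, gives all prescribed values. □

A *wall field* (of index $i$) is a finite $\sharp$-stable extension $L\subset\mathbb B_i$ of $k$ which contains the entries of $G_i$. A *wall* is the set of edges with a given restriction to $L$. The wall containing $e_i$ is called *principal*. The spaces $R_e,R_e'$ are constant on a wall, and the edges of a level are walls.

By Lemma 11 for double coverings, each wall $w$ has a function $\epsilon_w$ with values $\pm1$ which changes sign exactly across $w$. It is unique up to sign. For the principal wall of $L$, the line $\bar k\epsilon_w$ contains an element $y_L=y_L^\sharp\ne0$ of $\mathbb A\otimes L$. Its values at the ends of $e_i$ are $\pm h_L\sqrt{d_i}$, with $h_L\in\mathbb B_i$ real. After multiplication by a real polynomial we may assume $h_L\ge0$ on $E_i$.

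A *kernel* is a matrix function of two vertices. We write $(\phi\boxtimes\psi)(v,v')=\phi(v)\psi(v')$. The kernel to be analysed is
$$\omega(v,v')=G_v-G_{v'}.$$
For sections $\phi,\psi$ which are admissible on a wall $w$, put
$$s_w(\phi,\psi)=\epsilon_w\phi\boxtimes\psi-\phi\boxtimes\epsilon_w\psi.$$
Any function $\epsilon$ with values $\pm1$ is, up to sign, a product $\epsilon_{w_1}\cdots\epsilon_{w_l}$ over those edges of a fine level across which it changes. If $\phi,\psi$ are admissible on these edges, then
$$\epsilon\phi\boxtimes\psi-\phi\boxtimes\epsilon\psi=\pm\sum_j s_{w_j}(\epsilon_{w_1}\cdots\epsilon_{w_{j-1}}\phi,\ \epsilon_{w_{j+1}}\cdots\epsilon_{w_l}\psi). \tag{10}$$

### 4.2 Sections with disjoint supports

Let $\mathcal S$ be the span of all kernels $\phi\boxtimes\psi$ in which $\phi$ and $\psi$ are sections with disjoint supports.

We need the following operation, which we call *regluing*. Let $\phi$ be a section on a finite covering $Y$ of a level. Suppose that, for two edges of $Y$ over the same edge $e$, the values of $\phi$ at all four ends are congruent to one vector $\ell$ modulo $R_e$. Exchange the ends of these two edges over one end of $e$. This gives a covering $Y'$ with the same vertices, on which $\phi$ is still a section.

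For lifts $f$ to $Y$ and $f'$ to $Y'$, put
$$\chi_{ff'}=1_{\{f=f'\}}\,(\phi\circ f-\ell).$$
An edge can leave the set $\{f=f'\}$ only if $f$ maps it to one of the two reglued edges. There $\phi\circ f-\ell$ is admissible, so $\chi_{ff'}$ is a section. By Lemma 11,
$$\sum_{f'}\chi_{ff'}=\phi\circ f-\ell,\qquad\sum_f\chi_{ff'}=\phi\circ f'-\ell. \tag{11}$$

**Proposition 12** $\omega\in\mathcal S$.

**Proof:** Fix a level $\mathcal G$, and let $\mathcal K$ be the module (7) on it. We identify $\mathcal O^{p\times p}$ with $V\otimes_{\mathbb Q}V'$. Consider families $\mu=(\mu_v)$ of finitely supported $\mathbb Q$-valued measures on $V\times V'$. Call $\mu$ *consistent* if, for every edge $e$, the measures at its two ends have the same image in $V/R_e\times V'/R_e'$.

*Step 1: an invariant of consistent families.* If $\mu$ is consistent with nonnegative integer values, regard $\mu_v$ as a multiset and match congruent points along each edge. This gives a covering $Y$ with sections $\phi,\psi$. Put
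$$\Lambda(\mu)=\sum_f(\phi\circ f)\boxtimes(\psi\circ f)\quad\text{modulo }\mathcal S.$$
Two choices of matchings differ by regluings which preserve both sections. By (11), and since $\sum_f\psi\circ f=\sum_{f'}\psi\circ f'$, a regluing changes the sum by
$$\sum_{f,f'}\chi_{ff'}\boxtimes(\psi\circ f-\psi\circ f')\in\mathcal S.$$
So $\Lambda$ is well defined and additive. It extends $\mathbb Q$-linearly to all consistent families, because each of them becomes nonnegative on adding a measure independent of $v$.

*Step 2: $\Lambda$ depends only on the mixed second moments* $\int\phi\otimes\psi\,d\mu_v\in V\otimes_{\mathbb Q}V'$. Choose finitely generated subgroups of $V$ and $V'$ whose product supports $\mu$. Let $\mathcal A$ be the rational group ring of this product and $\mathfrak n$ its augmentation ideal. Let $\mathcal M$ be the $\mathcal A$-module of consistent families with entries in $\mathcal A$.

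Under translation by $(\ell,\ell')$, the value of $\Lambda$ varies as a polynomial of degree at most two. Hence $\Lambda$ vanishes on $\mathfrak n^3\mathcal M$. By the Artin–Rees lemma [AM69, Ch. 10] there is a $d\ge3$ such that $\Lambda$ vanishes on all members of $\mathcal M$ with entries in $\mathfrak n^d$. These are the members whose moments of order less than $d$ vanish.

Dilating the two factors by positive integers $x,y$ multiplies $\Lambda$ by $xy$, and the moments of bidegree $(a,b)$ by $x^ay^b$. A suitable rational combination of dilates of $\mu$ therefore has the same $\Lambda$ and the same moments of bidegree $(1,1)$, while its other moments of order less than $d$ vanish. This proves the claim.

*Step 3: every $Z\in\mathcal K$ occurs as a family of mixed second moments.* Choose the subgroups so that all $Z_v$ lie in the tensor product of their rational spans. The map $g\mapsto\exp g$ identifies the $\mathfrak n$-adic completion of $\mathcal A$ with a completed symmetric algebra. The same holds for the quotient groups attached to the edges.

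The module $\mathcal M$ is the kernel of a map of finitely generated $\mathcal A$-modules. By (7), $Z$ is an element of degree two in the kernel of the completed map. Completion is exact [AM69, Ch. 10]. So some $\mu\in\mathcal M$ agrees with $Z$ up to order two.

Thus $\Lambda$ is an additive map on $\mathcal K$. It vanishes on $\delta x\,Z$, since $x\phi\boxtimes\psi=\phi\boxtimes x\psi$. It sends $\delta F$ to the class of $F_v-F_{v'}=t\,\omega$. Condition (D) now gives the assertion. □

### 4.3 A positive decomposition

A *signal over $L$* is a column section which is defined over the wall field $L$ and admissible on its principal wall. For signals $a,b$ over $L$ put
$$q_L(a,b)=y_La\boxtimes b^*-a\boxtimes y_Lb^*,\qquad Q_L(a,b)=\sum_{\sigma:L\to\bar k}\sigma\,q_L(a,b).$$
The kernel $Q_L(a,b)$ is defined over $k$. The term $\sigma q_L(a,b)$ belongs to the wall determined by $\sigma$. By descent, the terms belonging to a wall $w$ span all kernels $s_w(\phi,\psi)$.

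We write $\omega'\succeq0$ if $\omega'$ is a finite sum of kernels $Q_L(\beta a,a)$, where $\beta\in L$ is nonnegative on the cut of $L$. A *weight* is a nonzero real rational function which is nonnegative on $E$. Multiplication by a weight preserves $\succeq$.

A kernel over $k$ is called *Hermitian* if it is fixed by the involution $\phi\boxtimes\psi^*\mapsto-\psi\boxtimes\phi^*$. This involution fixes $\omega$ and exchanges $Q_L(a,b)$ with $Q_L(b,a)$.

Our aim is to prove $\omega\succeq0$. Let $\mathcal U$ be a finite collection of lists $(a_1,\dots,a_l)$, each consisting of signals over one wall field. Let $\omega_{\mathcal U}$ be the sum of all $Q_L(a_j,a_j)$. Let $\mathcal N_i(\mathcal U)$ be the span of those terms $\sigma q_L(a_j,a_{j'})$, with $a_j,a_{j'}$ in the same list, whose wall does not contain $e_i$.

**Lemma 13** *Let $\omega'$ be Hermitian. Suppose that for every $i$*
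$$\omega'\equiv\sum_{\text{lists of index }i}\ \sum_{j,j'}B_{jj'}\,q_L(a_j,a_{j'})\quad\text{modulo }\mathcal N_i(\mathcal U),$$
*with matrices $B$ over $\mathbb B_i$ which are nonnegative on $E_i$. Then $\omega'+r\,\omega_{\mathcal U}\succeq0$ for every weight $r$.*

**Proof:** Consider the $k$-linear equation
$$\omega'=\sum_{\text{lists}}\sum_{j,j'}Q_L(B_{jj'}a_j,a_{j'})$$
for matrices $B$ over the fields $L$. After extension of scalars to $\bar k$, each $B$ has one component for each $\sigma$. For every $i$, the hypothesis gives a solution over $\bar k$ whose principal components of index $i$ are the given nonnegative matrices. Averaging over $\operatorname{Gal}(\bar k/\mathbb B_i)$ gives such a solution over $\mathbb B_i$.

Hence the equation is solvable over $k$. The solutions just found have the form $B^0+\sum c_\mu B^\mu$, where $B^0$ is a solution over $k$, the $B^\mu$ are a basis of the homogeneous solutions, and the $c_\mu$ are meromorphic near $E$.

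For any nonzero polynomial $P$, the function $c_\mu/P$ is a rational function plus a continuous function on $E$. By the Weierstrass theorem we can replace $c_\mu$ by a rational function, with an error bounded on $E$ by an arbitrarily small multiple of $|P|$. Let $P$ vanish to high order at the poles of the $B^\mu$ and the zeros of $r$ on $E$.

We obtain a solution over $k$ whose Hermitian part $B$ is again a solution and satisfies $B+rI\ge0$ on the cuts. Diagonalizing $B+rI$ by congruence over $L$ finishes the proof. □

**Lemma 14** *Let $L_0\subset L$ be wall fields and $a$ a signal over $L_0$. Then each of $Q_{L_0}(a,a)$ and $Q_L(a,a)$ is dominated by a weight times the other. Moreover, both dominate $Q_{L_0}(ha,ha)$ in this sense for every $h$ in the $L_0$-algebra $\mathcal B$ generated by the coordinates of $y_L$ in a basis of $L/L_0$.*

**Proof:** The principal wall $w_0$ of $L_0$ is a union of $L$-walls $w$, and the algebra $\mathcal B\otimes_{L_0}\bar k$ is generated by their functions $\epsilon_w$. It is thus the algebra of functions on the finite set $T$ of sign vectors $(\epsilon_w)$ that occur. It contains $\epsilon_{w_0}=\pm\prod\epsilon_w$. The algebra $\mathcal B$ is $\sharp$-stable, and $ha$ is a signal over $L_0$ for $h\in\mathcal B$.

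Choose a spanning set $(h_j)$ of $\mathcal B$ containing $1$ and the given $h$. Let $\mathcal U$ consist of the list $(h_ja)$, taken once over $L_0$ and once over $L$. Both kinds of principal terms are products of $a\boxtimes a^*$ with functions on $T\times T$ which vanish on the diagonal.

The differences $\epsilon_w(v)-\epsilon_w(v')$, with $w$ not principal, generate an ideal of functions on $T\times T$ whose product with $a\boxtimes a^*$ lies in $\mathcal N_i(\mathcal U)$. Modulo $\mathcal N_i(\mathcal U)$, therefore, only the values on the pairs $(x,\iota x)$ matter. Here $\iota$ changes the principal sign, and $x$ runs through $T_0=T\cap\iota T$.

Let $\mathcal B'$ be the restriction of $\mathcal B\otimes_{L_0}L$ to $T_0$. The map $\iota$ commutes with $\operatorname{Gal}(\bar k/L)$ and with the reflections fixing $e_i$. So $g^\dagger=g^\sharp\circ\iota$ is an involution of $\mathcal B'$, and it changes the sign of $y_{L_0}$ and $y_L$. On the relevant pairs, the sesquilinear extensions of $q_{L_0}(ga,ga)$ and $q_L(ga,ga)$ are represented by $2y_{L_0}gg^\dagger$ and $2y_Lgg^\dagger$.

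Hence $2\omega_{\mathcal U}$ is represented by $2y_{L_0}b$ with $b=b^\dagger$. The fixed algebra of $\dagger$ is a product of finite extensions of $\mathbb R(z)$. Let $c_j$ be the coefficients of a monic equation for $b$ over $\mathbb R(z)$. Then $r=1+\sum(1+c_j^2)$ exceeds $b$ in every ordering of these fields. By Artin's theorem [BCR98, Ch. 1], $r-b$ is a sum of squares in the fixed algebra.

Thus $rQ_{L_0}(a,a)-2\omega_{\mathcal U}$ satisfies the hypothesis of Lemma 13 for the index $i$. For the other indices the hypothesis is trivial. With the weight $1$ we obtain $\omega_{\mathcal U}\preceq rQ_{L_0}(a,a)$. The same argument works with $y_L$ in place of $y_{L_0}$. □

Over a wall field $L_i$ of index $i$, write $G_i=\sum_jg_{ij}u_{ij}u_{ij}^*$, where the $u_{ij}$ form a basis of $R_{e_i}$ and the $g_{ij}\not\equiv0$ are nonnegative on $E_i$. The constant sections $u_{ij}$ are signals. Put
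$$\omega_0=\sum_{i,j}Q_{L_i}(u_{ij},u_{ij}).$$
Call a signal $a$ *bounded* if $Q_L(a,a)\preceq r\omega_0$ for some weight $r$. By Lemma 14 this does not depend on $L$. The bounded signals of index $i$ form a vector space over $\mathbb B_i$, by the parallelogram law and because every $|\beta|^2$ is majorized on $E_i$ by a weight.

**Lemma 15** *Every signal is bounded.*

**Proof:** Let $\mathcal V_{e_i}$ be the $\bar k$-span of the bounded signals of index $i$, and put $\mathcal V_{\sigma e_i}=\sigma\mathcal V_{e_i}$. Call a column section *tame* if it lies in $\mathcal V_e+V$ for every edge $e$. Since $R_e\subset\mathcal V_e$, a tame section which is admissible at $e$ lies in $\mathcal V_e$. So it suffices to show that all column sections are tame.

*Step 1: if $a$ is tame and admissible on a wall $w$, then $\epsilon_wa$ is tame.* By conjugation and descent we may assume that $w$ is the principal wall of a field $L_0$ and that $a$ is a signal over $L_0$. A function $h$ which changes only across $w$ lies in the algebra $\mathcal B\otimes\bar k$ of Lemma 14 when $L$ is large. Using also the action of $\operatorname{Gal}(\bar k/L_0)$, we get
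$$ha\in\mathcal V_e\quad\text{for all such }h\text{ and all }e\in w. \tag{12}$$
An edge $e\notin w$ has no end in one of the two sets $O=\{\epsilon_w=\pm1\}$, and $\epsilon_wa=\mp(a-2\cdot1_Oa)$. It remains to show that $1_Oa\in\mathcal V_e$ for this $O$.

Consider the finitely many Galois conjugates of the two pairs $(O,a)$, and a level on which they are all defined. For an edge $g$ of this level, let $\mathcal W_g$ be spanned by the sections
$$\epsilon_{g_1}\cdots\epsilon_{g_l}1_Oa,$$
where $(O,a)$ is one of the conjugates and none of the edges $g,g_1,\dots,g_l$ has both ends in $O$. Write $\mathcal W_g=\mathcal W_g^0+\mathcal W_g^1$ according to the number of ends of $g$ in $O$. Define row spaces in the same way from the reflected pairs. The whole construction is compatible with conjugation and reflection.

Let $\mathcal U$ have one list for each principal edge $g$ of the level, consisting of signals which span $\mathcal W_g^0$ and signals which span $\mathcal W_g^1$. Write $\omega_{\mathcal U}=\omega^0+\omega^1$ accordingly. The factor $\epsilon_{g_1}\cdots\epsilon_{g_l}1_O$ changes only across the boundary of $O$. So by (12) the signals in $\mathcal W_g^1$ are bounded.

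Now let $g$ be principal of index $i$, and let $b\in\mathcal W_g^0$ be a signal. Let $v$ be an end of $g$, and let $g_1,\dots,g_l$ be the other edges at $v$. Outside $v$ we have $\epsilon_g=\pm\epsilon_{g_1}\cdots\epsilon_{g_l}$, while $b$ and $b^*$ vanish at $v$. Formula (10) then gives $q_L(b,b)\in\mathcal N_i(\mathcal U)$, since the sections in its $j$-th term lie in $\mathcal W_{g_j}$ and in the corresponding row space.

So $-2\omega^0\in\mathcal N_i(\mathcal U)$ for all $i$, and Lemma 13 yields $\omega^0\preceq\omega^1$. Hence $\mathcal W_g^0\subset\mathcal V_e$ for all $g$ and all $e\in g$. This completes Step 1.

*Step 2.* By repeated use of Step 1, a tame section remains tame when it is multiplied by the indicator of a set on whose boundary it is admissible. In a regluing, therefore, tameness of all $\phi\circ f$ implies that of all $\chi_{ff'}$, and by (11) that of all $\phi\circ f'$.

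Let $\phi$ be any column section, defined on a level $\mathcal G$. Start with the trivial covering which has one sheet for each vertex $x$ of $\mathcal G$, and put the constant section $\phi(x)$ on sheet $x$. For each edge with ends $x,x'$, reglue the sheets $x$ and $x'$ over this edge. The resulting covering contains a diagonal copy of $\mathcal G$ which carries $\phi$. Constant sections are tame, so $\phi$ is tame. □

**Proposition 16** $\omega\succeq0$.

**Proof:** Fix $i$, and let $v_+,v_-$ be the ends of $e_i$. Let $\mathcal N_i$ be the span of all $s_w(\phi,\psi)$ with $e_i\notin w$. We claim that an element of $\mathcal S$ is determined modulo $\mathcal N_i$ by its values at $(v_+,v_-)$ and $(v_-,v_+)$.

Let $\phi,\psi$ have disjoint supports. Suppose first that $\phi\boxtimes\psi$ vanishes at both pairs. Then one of the two factors vanishes at both $v_+$ and $v_-$. So there is a sign function $\epsilon$ with $\epsilon\phi=\phi$, $\epsilon\psi=-\psi$ and $\epsilon(v_+)=\epsilon(v_-)$. Both sections are admissible where $\epsilon$ changes. By (10), $\phi\boxtimes\psi\in\mathcal N_i$.

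Otherwise assume, say, that $u=\phi(v_+)$ and $u'=\psi(v_-)$ are nonzero. Both sections are admissible on every sufficiently small principal wall $w$. Let $\chi$ be the indicator of $\{\epsilon_w=\epsilon_w(v_+)\}$, and put $\chi'=1-\chi$. Then
$$\phi\boxtimes\psi-\chi u\boxtimes\chi'u'=\chi(\phi-u)\boxtimes\chi'\psi+\chi u\boxtimes\chi'(\psi-u')+\chi\phi\boxtimes\chi\psi+\chi'\phi\boxtimes\psi.$$
Each term on the right is of the kind treated first. One wall $w$ serves for any finite number of pairs, so the claim follows.

By Proposition 12 and the claim,
$$\omega\equiv\sum_j(g_{ij}/h_{L_i})\,q_{L_i}(u_{ij},u_{ij})\quad\text{modulo }\mathcal N_i.$$
Choose a weight $r_0$ with $r_0\le g_{ij}/h_{L_i}$ on $E_i$ for all $i,j$. Then $\omega-r_0\omega_0$ satisfies the hypothesis of Lemma 13 for some finite $\mathcal U$. By Lemma 15, $\omega_{\mathcal U}\preceq r_1\omega_0$ for a weight $r_1$. Lemma 13 with $r=r_0/r_1$ gives $\omega\succeq0$. □

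### 4.4 Construction of the deterministic system

Let $H^2$ denote a vector-valued Hardy space of the right half-plane. Let $T$ be the Toeplitz operator with symbol $\tau$.

**Lemma 17** *There are a rational matrix function $\tau$ and $H^2$-valued functions $\Xi_1,\dots,\Xi_p$, analytic on some real interval $Z$ with $1/Z\subset J$, with the following properties.*

*(i) On the imaginary axis, $\tau$ is Hermitian with eigenvalues in $E$, none of which is constant.*

*(ii) The vectors $(T-z)\Xi_j(z)$ lie in a fixed finite-dimensional space of rational functions.*

*(iii) The kernels*
$$\frac{G_{jl}(z)-G_{jl}(z')}{z-z'}-\langle\Xi_j(z),\Xi_l(z')\rangle$$
*on $Z\times Z$ have finite rank.*

**Proof:** A kernel over $k$ is a matrix over $\mathbb A\otimes_k\mathbb A$. It is represented by a finite sum $\sum f(z)g(z')$, uniquely up to $z-z'$ times another such sum. By Proposition 16, and by taking direct sums, it suffices to treat one kernel $Q_L(\beta a,a)$ in place of $\omega$.

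On the Riemann surface of $L$, the cut has a distinguished lift. Let $\Sigma_+$ be the surface slit along this lift. The element $y=y_L$ is a meromorphic function on $\Sigma_+$ with $y^2\in L$, and it takes opposite imaginary values on the two banks. So the surface $\Sigma$ of $L(y)$ is the Schottky double of $\Sigma_+$. Let $P\mapsto\tilde P$ be its antiholomorphic involution, and write $\tilde f(P)=\overline{f(\tilde P)}$. Then $\tilde y=-y$.

Let $(\ell_j)$ and $(\ell_j')$ be real bases of $L/k$ which are dual under the trace. Then $Q_L(\beta a,a)$ is represented by
$$\sum_{P,P'}\kappa_0(P,\tilde P')\,a(P)a(P')^*,\qquad\kappa_0(P,P'')=\beta(P)\big(y(P)+y(P'')\big)\sum_j\ell_j(P)\ell_j'(P''). \tag{13}$$
Here $P$ and $P'$ run through the points of $\Sigma_+$ over $z$ and $z'$. On the curve $z(P)=z(P'')$, the function $\kappa_0$ equals $2\beta y$ on the diagonal and vanishes on the other components.

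By Ahlfors' theorem [Ahl50] there is a proper holomorphic map $\zeta$ of $\Sigma_+$ onto the left half-plane. It extends to $\Sigma$ by reflection. Let $b$ be a column whose entries form a basis of $\mathbb C(\Sigma)$ over $\mathbb C(\zeta)$. The trace of $b\tilde b^T$ is positive definite almost everywhere on the imaginary axis. By rational spectral factorization [You61] we may assume that this trace is $I$. Then $b(P)$ and $\tilde b(P)$ are dual bases on each generic fibre of $\zeta$.

Let $\tau$ be the trace of $z\,b\tilde b^T$. It has the eigenvalues $z(P)$ and the eigenvectors $b(P)$, so (i) holds. For $P\in\Sigma_+$ define $x_P\in H^2$ by $x_P(\lambda)=b(P)/(\lambda-\zeta(P))$. Then
$$(\tau(\lambda)-z(P))\,x_P(\lambda)=\frac{\tau(\lambda)-\tau(\zeta(P))}{\lambda-\zeta(P)}\,b(P).$$
Hence the vectors $(T-z(P))x_P$ lie in a fixed finite-dimensional space of rational functions. Moreover $(z-z')\langle x_P,x_{P'}\rangle=\kappa(P,\tilde P')$, where
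$$\kappa(P,P'')=-\big(z(P)-z(P'')\big)\frac{\tilde b(P'')^Tb(P)}{\zeta(P)-\zeta(P'')}=-\tilde b(P'')^T\,\frac{\tau(\zeta(P))-\tau(\zeta(P''))}{\zeta(P)-\zeta(P'')}\,b(P).$$
The second expression shows that $\kappa$ has finite rank. The first expression and the duality of the bases show that, on $z(P)=z(P'')$, it equals $-dz/d\zeta$ on the diagonal and vanishes on the other components.

Both $y/i$ and $(d\zeta/dz)/i$ are nonnegative on the upper bank and nonpositive on the lower bank. So $-2\beta y\,d\zeta/dz$ is nonnegative on the real locus of $\Sigma$. It is therefore a sum $\sum h_\mu^2$ with $h_\mu=\tilde h_\mu$ [BCR98, Ch. 6].

Thus $\kappa_0-\kappa\sum h_\mu(P)h_\mu(P'')$ vanishes in $\mathbb C(\Sigma)\otimes_k\mathbb C(\Sigma)$, so it is $z(P)-z(P'')$ times a kernel of finite rank. In view of (13), we can take
$$\Xi_j(z)=\bigoplus_\mu\sum_Ph_\mu(P)\,a_j(P)\,x_P,$$
where $a_j$ is the $j$-th entry of $a$. The interval $Z$ is chosen to avoid finitely many exceptional points. □

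**Proposition 18** *$F$ is deterministically realizable.*

**Proof:** Transposing $F$ amounts to conjugating all data. So it suffices to realize $F^T$, and in this proof $F,G,\nu$ denote the transposes.

Call a family of Hermitian forms on $\mathbb C^d\oplus H^2$ a *Toeplitz pencil* if
$$\mathfrak b_t[\eta,v]=\eta^*N(t)\eta+2\operatorname{Re}\langle r(t)\eta,v\rangle+\langle(1-tT)v,v\rangle, \tag{14}$$
where $N(t)$ and $r(t)$ are affine in $t$ and the columns of $r(t)$ are rational. Call a vector *rational* if its $H^2$-component is. We use two facts.

(a) The restriction of a Toeplitz pencil to the orthogonal complement of a rational vector is again a Toeplitz pencil. Indeed, this complement is the sum of a finite-dimensional space of rational vectors and of $\vartheta H^2$, with $\vartheta$ a scalar finite Blaschke product.

(b) Null vectors of any nonzero complex combination of the two coefficients of the pencil are rational. Indeed, if $(c_0+c_1T)v$ is rational, then so is $(c_0+c_1\tau)v$, because the Hankel operator of $\tau$ has rational range. By Lemma 17(i), $c_0+c_1\tau$ is an invertible rational matrix.

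*Step 1: an indefinite pencil.* Let $\mathcal L=\bigoplus_{z\in Z}\mathbb C^p$. For $x=(z,\xi)$ and $x'=(z',\xi')$ put $\Xi x=\sum\xi_j\Xi_j(z)$, $\Theta x=G(z)\xi$ and
$$\mathfrak b_t(x,x')=\int\frac{(1-ts)\,\xi'^*d\nu(s)\,\xi}{(s-z)(s-z')}.$$
This form is nonnegative for $t\in J$, and it satisfies $\mathfrak b_{1/z}(-zx,x')=(\Theta x')^*\xi$. By this identity and Lemma 17, both coefficients of $\mathfrak b_t-\langle(1-tT)\Xi\,\cdot,\Xi\,\cdot\rangle$ have finite rank.

Choose $\vartheta$ so that $H^2\ominus\vartheta H^2$ contains the space in Lemma 17(ii), and let $\Pi$ be the projection onto $H^2\ominus\vartheta H^2$. Let $\pi:\mathcal L\to\mathbb C^d$ be the quotient by the common kernel of $\Theta$, $\Pi\Xi$ and the two forms of finite rank. On $\mathbb C^d\oplus H^2$, define $\mathfrak b_t[\eta,v]$ as the finite-rank part at $\eta$ plus the Toeplitz form at $\Pi\Xi\eta+\vartheta v$. This is a Toeplitz pencil. It extends the form above along the map $x\mapsto(\pi x,\vartheta^{-1}(1-\Pi)\Xi x)$.

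For $t=1/z$, let $x(t)\xi$ be the image of $-z\,(z,\xi)$. It depends continuously on $t$, and
$$\mathfrak b_t(x(t)\xi,y)=(\Theta y)^*\xi\ \text{ for all }y,\qquad\Theta x(t)=\int\frac{d\nu(s)}{1-ts}. \tag{15}$$
The first identity holds for $y$ in the image of $\mathcal L$ by construction, and for $y\in0\oplus H^2$ by the choice of $\vartheta$. These two subspaces span the whole space. On the closed span $\mathcal X$ of the vectors $x(t)\xi$, all forms $\mathfrak b_t$ with $t\in J$ are nonnegative.

*Step 2: making the pencil definite.* Fix $t_0\in1/Z$ and write $\mathfrak b_t=\mathfrak b-(t-t_0)\mathfrak a$. The maximal dimension of a subspace on which $\mathfrak b\le0$ is finite. If it is positive, we lower it as follows, preserving (15).

Suppose that $\mathfrak b$ has a null vector $y$. Then (15) gives $\Theta y=0$ and $\mathfrak a(x(t)\xi,y)=0$. Restrict the pencil to $\{\mathfrak a(\cdot,y)=0\}$.

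Otherwise $\mathfrak b$ defines a Pontryagin space, in which $\mathfrak a$ is given by a bounded selfadjoint operator $W$. By (15), $\mathcal X$ is $W$-invariant. We claim that $W$ has an eigenvector $y$ which is $\mathfrak b$-orthogonal to $\mathcal X$ and satisfies $\mathfrak b[y]\le0$. If $\mathcal X$ is degenerate, take $y$ in its isotropic part, which is finite-dimensional and invariant. If not, apply Pontryagin's theorem [Bog74, Ch. IX] to the orthogonal companion of $\mathcal X$. It states that a selfadjoint operator has a nonpositive invariant subspace whose dimension is the negative index. Now restrict the pencil to $\{\mathfrak b(\cdot,y)=0\}$.

In both cases, if $y$ lies in the new space, it is a null vector of $\mathfrak a$, $\mathfrak b$ and $\Theta$ there, and we factor it out. By (a) and (b) we again have a Toeplitz pencil, and the dimension in question has dropped. After finitely many steps $\mathfrak b$ is coercive.

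All $\mathfrak b_t$ with $t\in J$ are coercive on the fixed subspace $0\oplus H^2$ of finite codimension. Therefore the spectral subspace of $W$ for the set
$$\{\mu:\ 1-(t-t_0)\mu<0\text{ for some }t\in J\}$$
is finite-dimensional. It is $\mathfrak b$-orthogonal to the reducing subspace $\mathcal X$, and we remove it in the same way. Since $J$ is open, $\mathfrak b_t$ is now coercive for every $t\in J$.

*Step 3: the LQ problem.* By (5), (15) and analytic continuation,
$$\xi^*F(t)\xi=\min_{\eta,v}\Big(\xi^*(F(0)+tF'(0))\xi+2t\operatorname{Re}\,\xi^*\Theta\eta+\mathfrak b_t[\eta,v]\Big),\qquad t\in J.$$
Take state space realizations of the stable part of $\tau$ and of $r(t)$. In the time domain, the last two terms of (14) become
$$\int_0^\infty\big(v^*(I-t\tau(\infty))v+2\operatorname{Re}\,v^*(C_0+tC_1)x\big)\,ds,\qquad\dot x=Ax+Bv,\quad x(0)=D\eta,$$
with $A$ Hurwitz. The Popov function of this problem is $I-t\tau$, which is uniformly positive definite on the imaginary axis. By the frequency theorem of deterministic LQ theory [Yak73], the Riccati equation has a stabilizing solution $Y_+(t)$, and the minimum over $v$ is $\eta^*D^*Y_+(t)D\eta$. This is (2). If there are no cuts, the Hardy space is absent and we take $D=0$. □

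### 4.5 Main results

Theorem 8, Proposition 18 and Lemma 2 combine to give the following criterion.

**Theorem 19** *Let $F:J\to\mathcal H^p$ be algebraic and operator concave, and assume that all functions in $K_F$ are regular. (This holds, for example, if no branch of $F$ is ramified over the cuts, except for square roots at their endpoints.) Then the following are equivalent:*

*(i) $F$ is realizable.*

*(ii) $F$ is realizable with one Wiener process.*

*(iii) $F$ is deterministically realizable.*

*(iv) $F$ satisfies* (D).

**Theorem 20** *Let $F:J\to\mathcal H^p$ be algebraic, operator concave and regular. If $F$ has nonsingular jumps (in particular, if $p=1$), or if its entries are algebraic over $\mathbb Q(t)$, then $F$ is deterministically realizable, and hence realizable with one Wiener process.*

**Proof:** Let $K$ be generated over $k$ by the entries of $F$. It consists of regular functions. In the first case each space of null vectors is zero or the whole space. In the second case these spaces are defined over the algebraic closure of $\mathbb Q(t)$. Lemma 7, Proposition 18 and Lemma 2 apply. □

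With Proposition 5 we obtain the elimination of noise announced in the introduction.

**Corollary 21** *Let $N\ge n(n+m)$, and let the data in (1) lie outside a certain proper real algebraic subset. On every open interval on which the stabilizing solution $X_+(t)$ exists, it has the form (2), where $Y_+(t)$ is the stabilizing solution of a deterministic algebraic Riccati equation with weights affine in $t$.*

**Corollary 22** *The function $F_{\theta_1,\theta_2}$ of Example 9 is realizable if and only if $\theta_1$ and $\theta_2$ are algebraically dependent over $\mathbb Q$.*

**Proof:** If they are independent, use Proposition 10 and Theorem 8. If they are dependent, the spaces of null vectors are defined over $\mathbb Q(\theta_1,\theta_2)$, which has transcendence degree at most one. Then Lemma 7, Proposition 18 and Lemma 2 give a realization. □

**Remark 23** In this polynomial family, the realizable members are dense, and so are the members which no Itô system of any dimension realizes. In particular, realizability cannot be characterized by any semialgebraic condition on the coefficients of $F$.
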